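# Tight Cost–Violation Tradeoffs for Generalized Multiplicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A covering integer program with *generalized multiplicity constraints* asks for a cheapest nonnegative integer vector $x$ that meets $m$ covering constraints $Ax\ge b$ and packing constraints $Bx\le d$. All data are nonnegative. Kolliopoulos and Young obtained cost $O(\log m)$ times the optimum when the packing constraints may be exceeded by a fixed factor $l>1$, plus one copy of every variable. They also showed that no violation is needed when $B$ is the identity. We ask two questions about the distance between these results.

(i) *If cost is compared with the integer optimum, and any relaxation may be used, how does the best approximation ratio depend on $l$?*

(ii) *How does it depend on the shape of the packing constraints?*

For every fixed $l>1$, the answer to the first question is $\frac{l}{l-1}\ln m$ to first order, unless P = NP. For the second, suppose the packing constraints are scaled copies of a fixed polytope $Q$. We define a constant $\rho_Q(l)$ by linear programming and achieve ratio $(\rho_Q(l)+\delta)\ln m+O(1)$ for every $\delta>0$. Under the Unique Games Conjecture, any smaller leading constant is NP-hard to achieve. Assuming only P ≠ NP, the best leading constant stays bounded as $l\to1$ if and only if $Q$ is a box.

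## 1. Introduction

We study covering problems in which the covering objects draw on shared supplies, and we determine how much cost is saved by enlarging those supplies.

**Definition 1.1** *A* program *$\mathcal P=(A,B,b,c,d,u)$ is the problem*
$$\min\{c^Tx:\ Ax\ge b,\ Bx\le d,\ x\le u,\ x\in Z_+^n\}.$$
*Here $A,B,b,c,d$ are nonnegative and rational, $A$ has $m$ rows, and $u\in(Z_+\cup\{\infty\})^n$. We call $x\le u$ the* plain *and $Bx\le d$ the* generalized *multiplicity constraints.*

We write OPT for the optimum. The *dilation* $\alpha\le m$ is the largest number of nonzero entries in a column of $A$. The program has *width* at least $W$ if $A_{ij}\le b_i/W$ for all $i,j$.

Deciding feasibility is NP-complete. An algorithm is therefore required to work only on feasible programs, and it may exceed $d$ in the following way.

**Definition 1.2** *A vector $\hat x\in Z_+^n$ is $l$-*admissible *if*
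$$A\hat x\ge b,\qquad \hat x\le u,\qquad B\hat x\le l\,d+B\mathbf 1 .$$
*A $(\rho,l)$-*approximation algorithm *runs in polynomial time and returns an $l$-admissible vector of cost at most $\rho\cdot\mathrm{OPT}$.*

The term $B\mathbf 1$ pays for rounding each variable up to an integer.¹

**Background.** Let $l=1+\varepsilon$. Kolliopoulos and Young [14, 15] gave a $(\rho,l)$-approximation algorithm with $\rho=O(\log(1+\alpha)/\varepsilon^2)$. Chen, Harris and Srinivasan [3] reduced the dependence on $\varepsilon$ in the underlying rounding to $1/\varepsilon$. They also showed that a loss of $\Omega(\log(m)/\varepsilon)$ is unavoidable against the standard linear relaxation.

A gap of this kind need not reflect the difficulty of the problem. The gap of [3] occurs already when $B$ is the identity. In that case Kolliopoulos and Young removed the violation altogether, using the Knapsack Cover inequalities of Carr et al. [1], and the ratio has since been sharpened to $\ln\alpha+O(\ln\ln\alpha)$ [2, 3]. Non-metric $k$-median has a similar history. The filtering method of Lin and Vitter [17] loses a factor $1+1/\varepsilon$ on top of the logarithm, and later algorithms avoid that loss [4, 21].

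For generalized multiplicity constraints, the only computational lower bound on $\rho$ that we know of is the $(1-\delta)\ln m$ inherited from Set Cover [7, 8, 18].

*Question 1:* What is the least $\rho$ for which a $(\rho,l)$-approximation algorithm exists?

Since plain constraints come at no extra cost, the answer for a restricted family of constraints must depend on the family.

**Definition 1.3** *A* region *is a polytope $Q=\{z\in R_+^T:Hz\le\mathbf 1\}$, where $H$ is nonnegative and rational and has no zero column. A program has* type $Q$ *if the system $Bx\le d$ is a union of* blocks *of the form*
$$H\,(x_{j_1}/s_1,\dots,x_{j_T}/s_T)^T\le\mathbf 1 .$$
*Each block has its own $T$ distinct variables and its own positive rational scales. Different blocks may share variables.*

For example, limits on the total number of objects taken from groups of size $T$ correspond to the simplex $\{z\ge0:\sum_jz_j\le1\}$. Plain constraints correspond to boxes.

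*Question 2:* What is the least $\rho$ for programs of type $Q$? Is there a region, other than a box, for which $\rho=O(\log m)$ uniformly as $l\to1$?

**Our results.** Fix a rational $l>1$. For Question 1 we give a deterministic algorithm with
$$\rho=\frac{l}{l-1}\ln\alpha+O(\ln\ln(\alpha+2))$$
(Theorem 3.1). Unless P = NP, the constant $l/(l-1)$ cannot be lowered, even when $\alpha$ is replaced by $m$ and $B$ describes disjoint groups of constant size (Corollary 4.1). So the loss incurred by filtering is unavoidable here, and it multiplies the loss for Set Cover. For programs of fixed integer width $W$ without plain constraints, the threshold is $\frac{l}{l-1}\cdot\frac{\ln m}{W}$.

For Question 2, let $k$ index the rows of $H$. For $S\subseteq[T]$ and $0<p\le1$ put
$$\omega_k(S)=\max_{z\in Q}\sum_{j\in S}H_{kj}z_j,\qquad \lambda_k(p)=\frac1p\max E[\omega_k(S)].$$
The second maximum ranges over all random sets $S$ with $\Pr[j\in S]=p$ for every $j$. It is a linear program in $2^T$ variables. Define
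$$p_Q(l)=\inf\{p:\ \lambda_k(p)\le l\ \text{ for all }k\},\qquad \rho_Q(l)=\frac1{1-p_Q(l)} .$$
We show that $\rho_Q(l)$ is the threshold for the coefficient of $\ln m$. The algorithm is unconditional (Theorem 3.2), and the lower bound assumes the Unique Games Conjecture (Theorem 4.2). Here are two examples.

* For the simplex, $\omega(S)=1$ whenever $S\neq\emptyset$, so $\lambda(p)=\min\{T,1/p\}$. Hence $\rho_Q(l)=l/(l-1)$ for $l<T$. At $l=T$ it drops discontinuously to $1$.
* Let $Q=\{z\in[0,1]^2:z_1+z_2\le s\}$ with $1\le s<2$. For the sum constraint, $p\lambda(p)=2p-1+2(1-p)/s$ when $p\ge1/2$. Hence $\rho_Q(l)=1+\frac{2/s-1}{l-1}$ for $l<2/s$, and $\rho_Q(l)=1$ for $l\ge2/s$.

Without the conjecture we prove the lower bound that results from choosing the elements of $S$ independently (Theorem 4.1). This is enough to single out the boxes. For any other region, a ratio of order $\log(m)/(l-1)$ is necessary unless P = NP, and at $l=1$ even ratio $2^{\log^{1-\delta}m}$ is NP-hard (Theorem 5.1).

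Our algorithm regards each variable as a random variable and raises it to the mean of its top $p$ fraction. This quantity is known as the conditional value-at-risk [19]. The rule combines the two devices of [14]: the part below the quantile is fixed, as in their Knapsack Cover reduction, and the part above it is scaled, as in their bicriteria rounding. The final rounding step adapts the alteration method of Chekuri and Quanrud [2].

The lower bounds rest on averaging gadgets that force a solution to pay for the same conditional means. The analysis of the Unique Games reduction follows Dinur and Safra [6] and Khot and Regev [13]. The general plan of turning a local distribution into Unique Games hardness for hard constraints is that of Kumar et al. [16].

**Preliminaries.** We use the ellipsoid method [10] in the manner of [1, 14]. Suppose a relaxation consists of explicit inequalities and a large family of cuts, each of polynomial encoding length. Suppose also that a polynomial-time rule selects some cuts for each candidate point. A point is a *relaxed solution* if it satisfies the explicit inequalities and the cuts selected for it.

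Scale $c$ to be integral, impose an integer bound on the cost, and run the ellipsoid method until it meets a relaxed solution. If it meets none, the full relaxation has no point within that bound. Binary search therefore yields a relaxed solution that costs no more than any integer solution represented in the relaxation.

The lower bounds use the following results.

**Theorem 1.1** [7, 18] *For every $\delta>0$ there is a polynomial-time reduction from SAT to Set Cover instances $(\Omega,\mathcal S)$ with an integer $K$, with the following property. Satisfiable formulas give a cover by $K$ sets. For unsatisfiable formulas, every cover has at least $(1-\delta)K\ln|\Omega|$ sets.*

In this construction $\Omega$ is at least as large as the formula. By padding the formula we can make $|\Omega|$ exceed any prescribed polynomial.

**Theorem 1.2** [11] *Let $s,N\ge2$ be integers and let $\gamma>0$. For an $sN$-uniform hypergraph whose vertex weights sum to $1$, it is NP-hard to distinguish these cases:*

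* *some $N$-coloring puts each color at least $s-1$ times on each edge;*
* *every vertex set of weight at least $\gamma$ contains an edge.*

A *unique game* is a bipartite graph with sides $O,V$ and a permutation $\pi_{ov}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(v)=\pi_{ov}(\ell(o))$.

**Theorem 1.3** [13] *Assume the Unique Games Conjecture [12]. For every $\zeta>0$ there is an $R$ such that, for unique games in which all vertices of $V$ have the same degree, it is NP-hard to distinguish these cases:*

* *some labeling satisfies all edges at a $1-\zeta$ fraction of $V$;*
* *no labeling satisfies more than a $\zeta$ fraction of the edges.*

Let $\nu_p$ be the law of a random subset of $[R]$ that contains each element independently with probability $p$. The *influence* of $i$ on a family $\mathcal G$ is the probability that flipping $i$ changes membership in $\mathcal G$. For an upward closed family, the influences sum to $d\nu_p(\mathcal G)/dp$ [20].

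**Theorem 1.4** [9] *Fix a closed interval inside $(0,1)$ and numbers $I,\kappa>0$. There is a constant $c_0$ such that the following holds for all $R$ and all $p$ in the interval. Every family of total influence at most $I$ under $\nu_p$ agrees, outside a set of $\nu_p$-measure $\kappa$, with a family that depends on at most $c_0$ coordinates.*

**Theorem 1.5** [5] *Let $\delta>0$. Given a monotone AND–OR–AND formula of size $n_0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{\log^{1-\delta}n_0}$.*

¹ This is the additive term of the journal version [15]. Theorem 3.1 of [14] states a term that tends to zero as $m$ grows, when the width and the row sums are fixed. That cannot hold in general. Take three groups of three zero-cost variables, each group limited to sum $1$. For every choice of one variable per group, require the chosen three to sum to at least $1$. The vector of all $1/3$'s is fractionally feasible, but every integer cover uses all three variables of some group. Disjoint copies make $m$ large.

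## 2. The rounding step

Let $W$ be a positive integer and let $p\in(0,1)$ be rational. Let $a$ be a matrix with entries in $[0,1/W]$ and dilation at most $\alpha$, and let $w\ge0$ satisfy $aw\ge\mathbf 1$. We round $w$ to an integer cover that is at most $\lceil w/p\rceil$. Put
$$q=1-p,\quad L=2+\frac{\ln\alpha}{W},\quad \mu=\lceil L+\ln L\rceil,\quad t=\frac\mu q,\quad \Gamma(p,W)=\frac{\mu+2}{q}+\frac1p .$$
For fixed $p$ we have $\Gamma(p,W)=\frac{\ln\alpha}{(1-p)W}+O(\ln\ln(\alpha+2))$.

Call $j$ *heavy* if $tw_j\ge1$, and *light* if $0<tw_j<1$. Variables with $w_j=0$ stay at zero. Call row $i$ *open* if $\sum_{j\text{ heavy}}a_{ij}w_j<p$. Every open row satisfies
$$\sum_{j\text{ light}}a_{ij}w_j\ge q. \tag{1}$$

**Lemma 2.1** *For each open row $i$ one can find a set $R_i$ of light variables with*
$$\sum_{j\in R_i}a_{ij}\ge1,\qquad c(R_i)\le\frac2q\sum_{j:\,a_{ij}>0}c_jw_j .$$

*Proof.* Over the light variables with $a_{ij}>0$, minimize $c^Tz$ subject to $\sum_ja_{ij}z_j\ge2$ and $0\le z\le\mathbf 1$. By (1) and $\mu\ge2$, the vector $2w/q$ is feasible. An optimal vertex has at most one fractional coordinate. Let $R_i$ consist of its coordinates that equal $1$. ∎

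ALGORITHM SCALE_ROUND $(a,w,p,W)$

STEP 1: For heavy $j$, set $\xi_j:=\lceil w_j/p\rceil$.

STEP 2: For light $j$, independently set $\xi_j:=1$ with probability $tw_j$, and $\xi_j:=0$ otherwise.

STEP 3: For each open row $i$ left uncovered, set $\xi_j:=1$ for all $j\in R_i$.

**Lemma 2.2** *SCALE_ROUND can be derandomized so that it returns, in polynomial time, an integer vector $\xi\ge0$ with*
$$a\xi\ge\mathbf 1,\qquad \xi\le\lceil w/p\rceil,\qquad c^T\xi\le\Gamma(p,W)\,c^Tw .$$

*Proof.* Step 1 covers the rows that are not open, and Step 3 covers the rest. The bound $\xi\le\lceil w/p\rceil$ holds by construction. A heavy variable has $\xi_j\le w_j/p+1\le(1/p+t)w_j$.

For an open row $i$ define, in terms of the values chosen in Step 2,
$$\Phi_i=\mu^W\prod_{j\text{ light}}\bigl(1-(1-1/\mu)Wa_{ij}\xi_j\bigr).$$
Convexity gives $\mu^{-y}\le1-(1-1/\mu)y$ for $y\in[0,1]$. So $\Phi_i\ge1$ whenever the light variables fail to cover row $i$. By (1), and because $ye^{1-y}$ decreases for $y\ge1$,
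$$E[\Phi_i]\le(\mu e^{1-\mu})^W\le\Bigl(\frac{L+\ln L}{L}\,e^{1-L}\Bigr)^W\le\frac1\alpha .$$
The final cost of the light variables is at most
$$\Psi=\sum_{j\text{ light}}c_j\xi_j+\sum_{i\text{ open}}c(R_i)\Phi_i .$$
Each variable occurs in at most $\alpha$ rows, so Lemma 2.1 gives
$$E[\Psi]\le t\sum_{j\text{ light}}c_jw_j+\frac2q\,c^Tw .$$
Conditional expectations of $\Psi$ can be computed exactly. We fix the light variables one at a time without increasing this expectation. Adding the cost of the heavy variables gives the stated bound. ∎

We apply the lemma to residual problems. For $\tau\in Z_+^n$ let $r_i=b_i-(A\tau)_i$, and consider the inequalities
$$\sum_j\min\{A_{ij},r_i\}\,w_j\ \ge\ r_i\qquad\text{for every $i$ with }r_i>0. \tag{2}$$
If $x$ is integral and $Ax\ge b$, then $w=(x-\tau)^+$ satisfies (2). Indeed $(Aw)_i\ge r_i$, and for an integer vector $w$ this survives truncating the coefficients at $r_i$. These are the Knapsack Cover inequalities of [1], written for unit increments of the variables.

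**Corollary 2.1** *Given $\tau\in Z^n_+$ and $w\ge0$ that satisfy (2), one can compute an integer vector $\hat x\ge0$ with*
$$A\hat x\ge b,\qquad \hat x\le\lceil\tau+w/p\rceil,\qquad c^T\hat x\le\Gamma(p,1)\,c^T(p\tau+w).$$

*Proof.* Apply Lemma 2.2 with $W=1$ and $a_{ij}=\min\{A_{ij}/r_i,1\}$ to the rows with $r_i>0$. Return $\tau+\xi$. The cost bound uses $p\,\Gamma(p,1)\ge1$. ∎

## 3. Algorithms for generalized multiplicity constraints

No variable needs to exceed $\max_{i:A_{ij}>0}\lceil b_i/A_{ij}\rceil$, so we may take $u$ to be finite when convenient.

**Theorem 3.1** *For every fixed rational $l>1$ there is a deterministic*
$$\Bigl(\frac{l}{l-1}\ln\alpha+O(\ln\ln(\alpha+2)),\ l\Bigr)\text{-approximation algorithm.}$$
*For programs without plain constraints and of width at least a fixed integer $W$, the leading term can be divided by $W$.*

*Proof.* Let $p=1/l$. Use the relaxation $Bx\le d$, $0\le x\le u$, with the following cuts. For each $F\subseteq[n]$ impose (2), where $(\tau_j,w_j)=(u_j,0)$ for $j\in F$ and $(\tau_j,w_j)=(0,x_j)$ otherwise. At a point $x$, select the cuts for $F=\{j:x_j\ge pu_j\}$.

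Find a relaxed solution $x$ of cost at most OPT, and apply Corollary 2.1 to its pair $(\tau,w)$. We have $p\tau+w\le x$ and $\tau+w/p\le u$. Hence $\hat x\le u$, $\hat x\le lx+\mathbf 1$, and $c^T\hat x\le\Gamma(p,1)\,\mathrm{OPT}$.

For the second statement, apply Lemma 2.2 with $a_{ij}=A_{ij}/b_i$ to an optimum of the standard relaxation. ∎

### Guarantees depending on the region

Fix a region $Q$. Write $\bar z_j=\max_{z\in Q}z_j$ and $\lambda_k^*=(H\bar z)_k$.

**Lemma 3.1** *We have $p_Q(l)\le1/l$. If $p_Q(l)<p\le 1$, then every row $k$ has $\lambda_k^*\le l$ or $\lambda_k(p)<l$.*

*Proof.* The first claim follows from $\omega_k\le1$.

The function $G(y)=y\lambda_k(y)$ is concave, because distributions of $S$ can be mixed. For $y\le1/T$ we can make $S$ equal to each singleton with probability $y$, so $G(y)\ge y\lambda_k^*$.

Suppose that $\lambda_k^*>l$ and $\lambda_k(p)\ge l$. Then the concave function $G(y)-ly$ is positive for small $y>0$ and nonnegative at $p$. It is therefore positive on all of $(0,p)$. This contradicts $p_Q(l)<p$. ∎

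Fix a rational $p$ with $p_Q(l)<p<1$. By the lemma there is a rational $\eta>0$ such that
$$(1+\eta)\lambda_k(p)\le l\qquad\text{for all $k$ with }\lambda_k^*>l. \tag{3}$$

Let $\mathcal P$ have type $Q$. Whenever $x_j$ occupies position $i$ of a block with scale $s_i$, replace $u_j$ by $\min\{u_j,\lfloor s_i\bar z_i\rfloor\}$. This does not change the feasible set.

Let $G_j$ consist of $0$, $u_j$, and the numbers $\lfloor(1+\eta)^h\rfloor\le u_j$ for $h=0,1,\dots$. This grid has polynomial size. Rounding an integer in $[0,u_j]$ up to the grid increases it by a factor of at most $1+\eta$.

**Definition 3.1** *The relaxation* LP-TAIL *has two kinds of unknowns:*

* *for each $j$, the distribution of a random variable $X_j$ on $G_j$;*
* *for each block, a joint distribution of its variables that has these marginals and is supported on grid points whose scaled values lie in $(1+\eta)Q$.*

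*Its cuts are the inequalities (2) with $w_j=E[(X_j-\tau_j)^+]$, for all $\tau\in\prod_jG_j$. Its objective is $\sum_jc_jE[X_j]$.*

All constraints are linear in the probabilities. Since $T$ is fixed, there are polynomially many unknowns. An optimal solution of $\mathcal P$, rounded up to the grid, gives a feasible point of cost at most $(1+\eta)\mathrm{OPT}$.

ALGORITHM TAIL_ROUND $(\mathcal P,p,\eta)$

STEP 1: Find a relaxed solution of LP-TAIL of cost at most $(1+\eta)\mathrm{OPT}$. The cuts selected at a point are those for $\tau_j:=\min\{\theta\in G_j:\Pr[X_j>\theta]\le p\}$.

STEP 2: For this $\tau$, set $w_j:=E[(X_j-\tau_j)^+]$.

STEP 3: Return the vector $\hat x$ of Corollary 2.1.

**Lemma 3.2** *The vector $y=\tau+w/p$ satisfies $py_j\le E[X_j]$ for all $j$, $y\le u$, and $By\le l\,d$.*

*Proof.* The choice of $\tau_j$ gives $\Pr[X_j>\tau_j]\le p\le\Pr[X_j\ge\tau_j]$. Using extra randomness to break ties, we obtain an event $\mathcal E_j$ of probability exactly $p$ with
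$$\{X_j>\tau_j\}\subseteq\mathcal E_j\subseteq\{X_j\ge\tau_j\}.$$
Then $py_j=p\tau_j+w_j=E[X_j1_{\mathcal E_j}]$. This gives the first two claims.

Consider a block, and number its variables $1,\dots,T$. Let $k$ be a row of $H$. If $\lambda_k^*\le l$, then $y_j/s_j\le u_j/s_j\le\bar z_j$ shows that $\sum_jH_{kj}y_j/s_j\le l$.

Otherwise, draw the variables from the joint distribution of the block, and let $S=\{j:\mathcal E_j\text{ occurs}\}$. Each $j$ lies in $S$ with probability $p$. By (3),
$$\sum_jH_{kj}\frac{y_j}{s_j}=\frac1p\,E\Bigl[\sum_{j\in S}H_{kj}\frac{X_j}{s_j}\Bigr]\le\frac{1+\eta}{p}\,E[\omega_k(S)]\le(1+\eta)\lambda_k(p)\le l.\qquad∎$$

**Theorem 3.2** *Fix a region $Q$, a rational $l>1$ and $\delta>0$. Programs of type $Q$ have a deterministic $\bigl((\rho_Q(l)+\delta)\ln\alpha+O(1),\ l\bigr)$-approximation algorithm.*

*Proof.* Choose $p$ and $\eta$ as above, with $(1+\eta)/(1-p)\le\rho_Q(l)+\delta/2$. By Corollary 2.1 and Lemma 3.2, the output satisfies $A\hat x\ge b$ and $\hat x\le\lceil y\rceil$, so it is $l$-admissible. Its cost is at most $(1+\eta)\Gamma(p,1)\,\mathrm{OPT}$. ∎

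## 4. Lower bounds with respect to the integer optimum

Our hard programs contain many copies of one Set Cover instance, together with zero-cost variables of large multiplicity. The zero-cost variables can exempt some of the copies from being covered. We first isolate the problem of choosing the exemptions.

A *supply system* has a finite set of blocks, each carrying a vector $z_g\in R_+^T$, and a set of *clients* whose weights sum to $1$. Each client has a list of *demands*. A demand states that the average of certain coordinates of $z$ is at least a given threshold. A client is *served* if all its demands hold.

Call a program *simple* if it has no plain constraints, its blocks are disjoint, and all its scales equal one constant.

**Lemma 4.1** *Fix $Q$, numbers $l'>l\ge1$ and $q,\gamma\in(0,1)$, and a positive integer $W$. Suppose it is NP-hard to distinguish between supply systems of the following two kinds.*

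YES: *Some $z$ with all $z_g\in Q$ leaves weight at most $q$ unserved.*

NO: *Every $z$ with all $z_g\in l'Q$ leaves weight at least $1-\gamma$ unserved.*

*Suppose also that the thresholds, and the coordinates of $z$ in the YES case, come from a fixed finite set of rationals. Let $\rho<(1-\gamma)/q$. Unless P = NP, there is no $(\rho\ln(m)/W,\ l)$-approximation algorithm for simple programs of type $Q$ and width at least $W$.*

*Proof.* From a SAT formula produce a supply system, and discard the demands with threshold zero. Let $m_0$ be the number of demands that remain. From the same formula, suitably padded, produce the instance $(\Omega,\mathcal S,K)$ of Theorem 1.1 with $|\Omega|\ge m_0^{1/\delta}$.

Let $M$ be a large constant divisible by all denominators in the fixed finite set. For each block $g$ create a vector $x_g$ of $T$ zero-cost variables, constrained by $Hx_g/M\le\mathbf 1$. For each client $v$ and each $F\in\mathcal S$ create a variable $y_{v,F}$ whose cost is the weight of $v$. For each demand $\mathrm{avg}(z)\ge\theta$ of $v$ and each $e\in\Omega$, include the covering constraint
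$$\mathrm{avg}(x)+\frac{M\theta}{W}\sum_{F\ni e}y_{v,F}\ \ge\ M\theta .$$
For large $M$ the width is at least $W$. There are $m=m_0|\Omega|$ covering constraints, so $\ln m\le(1+\delta)\ln|\Omega|$.

Suppose the formula is satisfiable. Take $x=Mz$, and give each unserved client $W$ copies of a cover of size $K$. This shows that $\mathrm{OPT}\le qWK$. The assumed algorithm would return an $l$-admissible vector of cost at most $\rho q(1+\delta)K\ln|\Omega|$.

Suppose the formula is unsatisfiable, and let $(x,y)$ be $l$-admissible. Put $z=x/M$. For large $M$,
$$Hz_g\le l\mathbf 1+H\mathbf 1/M\le l'\mathbf 1 .$$
So clients of total weight at least $1-\gamma$ are unserved. For each such client $v$, the sets $F$ with $y_{v,F}\ge1$ must cover $\Omega$. The cost is therefore at least $(1-\gamma)(1-\delta)K\ln|\Omega|$.

For small $\delta$ the second bound exceeds the first. Running the algorithm for its allotted time and checking its output would thus decide SAT. ∎

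The proof is unchanged if $B\mathbf 1$ in Definition 1.2 is multiplied by any constant.

### Independent sampling and NP-hardness

Let $\lambda_k^{\mathrm{ind}}(p)=E[\omega_k(S)]/p$, where $S$ contains each $j\in[T]$ independently with probability $p$. Once a row $k$ is fixed, $z^S\in Q$ denotes a rational point that attains $\omega_k(S)$.

**Theorem 4.1** *Suppose $\lambda_k^{\mathrm{ind}}(p)>l\ge1$ for some row $k$ and some $p\in(0,1)$. Let $\rho<1/(1-p)$, and let $W$ be a positive integer. Unless P = NP, there is no $(\rho\ln(m)/W,\ l)$-approximation algorithm for simple programs of type $Q$ and width at least $W$.*

*Proof.* By continuity we may assume that $p=h/N$ is rational. For $\beta\in(0,1)$ let
$$t_j(\beta)=E[z_j^S\mid j\in S],$$
where $S$ contains each element independently with probability $\beta$. This is a polynomial in $\beta$, and $(Ht(p))_k=\lambda_k^{\mathrm{ind}}(p)$.

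Choose a rational $\eta>0$ and a number $l'>l$ so that $\theta=(1-\eta)t(p)$ has $(H\theta)_k>l'$. Then choose $s$ so large that $t(\beta)\ge\theta$ whenever $|\beta-p|\le1/s$.

Take a hypergraph from Theorem 1.2, and let its vertices be the clients. For each edge $(v_1,\dots,v_{sN})$ create new blocks indexed by the tuples $g\in[sN]^T$. For each position $i$ and each $j\in[T]$, client $v_i$ demands that
$$\text{the average of $z_{g,j}$ over all $g$ with $g_j=i$ is at least }\theta_j .$$

Suppose the coloring exists. Let $I$ be the union of the $h$ heaviest color classes, which has weight at least $p$. In each edge, the positions occupied by $I$ form a fraction $\beta$ with $|\beta-p|\le1/s$. Set
$$z_g=z^{S(g)},\qquad S(g)=\{j:v_{g_j}\in I\}.$$
If $v_i\in I$, the average in its $j$-th demand equals $t_j(\beta)\ge\theta_j$. Hence all of $I$ is served, and the unserved weight is at most $1-p$.

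In the other case, let all $z_g\in l'Q$, and suppose the served clients have weight at least $\gamma$. Then they include all vertices of some edge. Averaging the demands of that edge over $i$ shows that the mean of its vectors $z_g$ is at least $\theta$. By convexity this mean lies in $l'Q$, which contradicts $(H\theta)_k>l'$.

Now apply Lemma 4.1 with $q=1-p$ and $\gamma$ small. ∎

**Corollary 4.1** *Let $l>1$, let $\rho<l/(l-1)$, and let $W$ be a positive integer. Unless P = NP, there is no $(\rho\ln(m)/W,\ l)$-approximation algorithm for programs of width at least $W$. This holds even if there are no plain constraints and $Bx\le d$ only bounds the sums of disjoint groups of constant size.*

*Proof.* Pick $p\in(0,1/l)$ with $1/(1-p)>\rho$. For the simplex, $\lambda^{\mathrm{ind}}(p)=(1-(1-p)^T)/p$. This exceeds $l$ when $T$ is large. ∎

Together with Theorem 3.1, this answers Question 1.

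### Correlated sampling and the exact threshold

To reach $\rho_Q(l)$ we need a gadget for an arbitrary distribution of $S$. Fix a rational $p\in(0,1)$, a row $k$, and a number $l'$ with $\lambda_k(p)>l'>l$.

The linear program that defines $\lambda_k(p)$ has a rational optimum. So it is attained by the uniform distribution on some list $S_1,\dots,S_N$. Each set $E_j=\{r:j\in S_r\}$ has exactly $h=pN$ elements. Put
$$\theta_j=\frac1h\sum_{r\in E_j}z_j^{S_r},\qquad\text{so that}\qquad (H\theta)_k=\frac1h\sum_r\omega_k(S_r)=\lambda_k(p)>l' .$$

Let $\mathcal J$ be the family of all $h$-element subsets of $[N]$. The *gadget* has one block for each permutation $g$ of $[N]$. For $J\in\mathcal J$, *condition $J$* consists of $T$ demands, one for each $j\in[T]$:
$$\text{the average of $z_{g,j}$ over all $g$ with $g(J)=E_j$ is at least }\theta_j .$$

**Lemma 4.2** *(a) For each $r\in[N]$, some $z$ with all $z_g\in Q$ satisfies every condition $J$ with $r\in J$. (b) No $z$ with all $z_g\in l'Q$ satisfies all the conditions.*

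*Proof.* For (a), set $z_g=z^{S_{g(r)}}$. If $r\in J$ and $g$ is uniform subject to $g(J)=E_j$, then $g(r)$ is uniform on $E_j$. So the average equals $\theta_j$.

For (b), fix $j$. The classes $\{g:g(J)=E_j\}$, for $J\in\mathcal J$, partition the permutations. If all conditions held, the mean of all the $z_g$ would thus be at least $\theta$. But this mean lies in $l'Q$. ∎

**Theorem 4.2** *Assume the Unique Games Conjecture. Let $Q$ be a region, let $l>1$, and let $\rho<\rho_Q(l)$. Unless P = NP, there is no $(\rho\ln m,\ l)$-approximation algorithm for simple programs of type $Q$.*

*Proof.* If $p_Q(l)=0$, this follows from Theorem 1.1. Otherwise choose a rational $p\in(0,p_Q(l))$ with $1/(1-p)>\rho$. Some row has $\lambda_k(p)>l$, so the gadget is available. Choose a rational $\gamma\in(0,p/2)$ with
$$\frac{1-\gamma}{1-p+2\gamma}>\rho,$$
and put $p_0=p-\gamma$. Take a unique game from Theorem 1.3, with $\zeta\le\gamma$ to be fixed at the end.

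*The supply system.* The clients are the pairs $(v,D)$ with $v\in V$ and $D\subseteq[R]$. The pair $(v,D)$ has weight $\nu_{p_0}(D)/|V|$.

A *clash* at $o\in O$ is a tuple of clients $(v_J,D_J)_{J\in\mathcal J}$ with two properties:

* every $v_J$ is a neighbor of $o$;
* for each label $i\in[R]$, some $r\in[N]$ belongs to all sets $J$ with $\pi_{ov_J}(i)\in D_J$.

For each clash create a new copy of the gadget, and give condition $J$ to client $(v_J,D_J)$. Since $N$ and $R$ are constants, the system has polynomial size.

*Completeness.* Let $\ell$ satisfy all edges at $V'$, where $|V'|\ge(1-\zeta)|V|$. The set
$$I=\{(v,D):v\in V',\ \ell(v)\in D\}$$
has weight at least $(1-\zeta)p_0\ge p-2\gamma$.

In a clash at $o$, every client $(v_J,D_J)\in I$ has $\pi_{ov_J}(\ell(o))\in D_J$. So the corresponding sets $J$ share an element. By Lemma 4.2(a), their conditions can be satisfied together. Doing this in every gadget serves all of $I$.

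*Soundness.* Suppose all $z_g\in l'Q$ and the set $I$ of served clients has weight at least $\gamma$. By Lemma 4.2(b), $I$ contains no clash. We construct a good labeling. Let $\mathcal F_v$ be the upward closure of $\{D:(v,D)\in I\}$, and let
$$\mathcal G_o=\{D:\ \pi_{ov}(D)\in\mathcal F_v\text{ for some neighbor $v$ of }o\}.$$
This family is also upward closed.

Choose $r_1,\dots,r_R$ independently and uniformly from $[N]$, and put $D_J'=\{i:r_i\in J\}$. Each $D'_J$ has law $\nu_p$. If all of these sets belonged to $\mathcal G_o$, we could choose clients $(v_J,D_J)\in I$ with $D_J\subseteq\pi_{ov_J}(D_J')$. They would form a clash, with $r_i$ as the common element for label $i$. So some $D'_J$ always lies outside $\mathcal G_o$, and the union bound gives
$$\nu_p(\mathcal G_o)\le1-1/|\mathcal J| .$$

By the mean value theorem, $\mathcal G_o$ has total influence at most $1/\gamma$ under $\nu_{p'}$ for some $p'\in[p_0,p]$. Apply Theorem 1.4 with $\kappa=\gamma/(8|\mathcal J|)$. It gives a family $\mathcal H$ that approximates $\mathcal G_o$ and depends on a set $C_o$ of at most $c_0$ coordinates.

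The complement of $\mathcal H$ has $\nu_{p'}$-measure at least $1/(2|\mathcal J|)$. Inside this complement, $\mathcal G_o$ therefore has density at most $\gamma/4$. So there is a setting of the coordinates $C_o$ under which $\mathcal G_o$ has conditional measure at most $\gamma/4$. Emptying those coordinates and lowering $p'$ to $p_0$ can only decrease this measure. Hence
$$\Pr_{D\sim\nu_{p_0}}[D\setminus C_o\in\mathcal G_o]\le\gamma/4. \tag{4}$$

Call $v$ *good* if $\nu_{p_0}(\mathcal F_v)\ge\gamma/2$. At least a $\gamma/2$ fraction of $V$ is good. Let $v$ be a good neighbor of $o$, and put $C=\pi_{ov}(C_o)$. By (4), with probability at least $\gamma/4$ we have $D\in\mathcal F_v$ and $D\setminus C\notin\mathcal F_v$.

Thus, with probability at least $\gamma/4$ over the coordinates outside $C$, membership in $\mathcal F_v$ is a nonconstant function of the coordinates in $C$. It follows that some $i\in C$ has influence on $\mathcal F_v$, under $\nu_{p_0}$, at least
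$$\iota=\frac{\gamma}{4c_0}\min\{p_0,1-p_0\}^{c_0}.$$

For an upward closed family, the Fourier coefficient at $\{i\}$ equals $\sqrt{p_0(1-p_0)}$ times the influence of $i$. By Bessel's inequality, at most $c_1=1/(\iota^2p_0(1-p_0))$ coordinates have influence at least $\iota$ on $\mathcal F_v$.

Label each good $v$ with a random one of these coordinates, and each $o$ with a random element of $C_o$. Label any remaining vertices arbitrarily. Every edge at a good vertex is satisfied with probability at least $1/(c_0c_1)$. So some labeling satisfies a $\gamma/(2c_0c_1)$ fraction of the edges.

This fraction does not depend on $R$ or $\zeta$. Taking $\zeta$ smaller than it shows that, in the second case of Theorem 1.3, the served weight is below $\gamma$. Lemma 4.1, with $q=1-p+2\gamma$ and $W=1$, completes the proof. ∎

## 5. Regions other than boxes

If $Q$ is a box, its blocks are plain constraints. They can be met exactly at cost $O(\log m)\cdot\mathrm{OPT}$ [14]. No other region comes close, and this does not depend on the Unique Games Conjecture.

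**Theorem 5.1** *Let $Q$ be a region that is not a box, and assume P ≠ NP.*

*(a) There is a constant $\sigma>0$ such that, for all $l>1$ and $\rho<\sigma/(l-1)$, programs of type $Q$ have no $(\rho\ln m,\ l)$-approximation algorithm.*

*(b) For every $\delta>0$, programs of type $Q$ have no $(2^{\log^{1-\delta}m},\ 1)$-approximation algorithm.*

*Proof.* Since $Q$ is not a box, some facet-defining row $f=H_k$ has two positive entries, say $f_1$ and $f_2$. Let $z^0$ be a rational point in the relative interior of that facet. For a small rational $\sigma>0$ put
$$\underline z=z^0-\frac{\sigma}{f_1}e_1,\qquad z^1=\underline z+\frac{\sigma}{f_2}e_2 .$$
Then $z^1\in Q$, $\underline z\ge0$, and $f\cdot\underline z=1-\sigma$.

(a) Bound $\omega_k(S)$ from below using $z^1$ when $1\notin S$ and $2\in S$, and using $z^0$ otherwise. Under independent sampling this gives $E[\omega_k(S)]\ge p+\sigma p(1-p)$, that is,
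$$\lambda_k^{\mathrm{ind}}(p)\ge1+\sigma(1-p).$$
If $l-1<\sigma$, apply Theorem 4.1 with $1-p$ slightly larger than $(l-1)/\sigma$. Otherwise $\rho<1$, and Theorem 1.1 applies.

(b) Define
$$\varphi(z)=f_1(z_1-\underline z_1)/\sigma,\qquad \psi(z)=f_2(z_2-\underline z_2)/\sigma .$$
The pair $(\varphi,\psi)$ equals $(1,0)$ at $z^0$ and $(0,1)$ at $z^1$.

Take a formula of size $n_0$ from Theorem 1.5. It is an AND of *clauses*, each clause is an OR of *terms*, and each term is an AND of Boolean variables. Let $M>n_0\|f\|_1/\sigma$ be an integer that clears the denominators of $z^0$ and $z^1$.

For each term $g$ create a zero-cost block $x_g$ with $z_g=x_g/M\in Q$. For each Boolean variable $v$ create a variable $y_v$ of cost $1$. Impose
$$z_g\ge\underline z,\qquad \sum_{g\in C}\psi(z_g)\ge1\ \text{ for each clause }C,\qquad \varphi(z_g)+y_v\ge1\ \text{ for each $v$ in term }g .$$
After moving constants to the right, these are $m=O(n_0)$ covering constraints with nonnegative data.

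A satisfying assignment gives a feasible solution of the same cost: use $z^1$ for the true terms and $z^0$ for the others.

Conversely, in a $1$-admissible solution,
$$\sigma\bigl(\varphi(z_g)+\psi(z_g)\bigr)\le f\cdot(z_g-\underline z)\le\sigma+\|f\|_1/M<\sigma(1+1/n_0).$$
So a term that contains a variable with $y_v=0$ has $\psi(z_g)<1/n_0$. Each clause has at most $n_0$ terms, and hence has a term in which every $y_v\ge1$. The support of $y$ therefore satisfies the formula. Theorem 1.5, applied with $\delta/2$, gives the claim. ∎

## 6. Open questions

Our thresholds are for fixed $l>1$. When $l-1$ tends to zero with $m$, we do not know how long the order $\log(m)/(l-1)$ remains optimal. The programs of Section 4 have polynomially large dilation, and it would be interesting to prove the same lower bounds in terms of $\ln\alpha$ for large constant $\alpha$. Finally, Theorem 4.2 uses the Unique Games Conjecture only to pass from independent to correlated sets $S$. We do not know whether the full strength of the conjecture is needed for this step.
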